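# A Short Convergence Proof for Hybrid Interior Point Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Szymanski and Lemmon proposed a hybrid *interior point* (IP) algorithm for fitting $M$ linear models of dimension $R$ to $N$ samples. They asserted that it converges to a local minimum, with $O(\sqrt nL)$ iterations and $\max(O(n^{3.5}L),O(n^{1.5}R^2L),O(\sqrt nMR^3L))$ operations, where $n=MN$ and $2^{-L}$ is the final duality gap. As printed, this assertion is false: the iterates may diverge, or may stay at a saddle point. This paper gives a short, self-contained proof of the corrected theorem. A recentering safeguard gives convergence of the entire sequence of iterates, and a tie-breaking rule makes the limit a local minimum. Both repairs fit within the original cost bound. No hypothesis is added, and the problem-dependent restriction on the barrier step is removed.

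## 1 Introduction

Let $\mathcal X$ be a product of probability simplices, and let $c(\Theta)$ be a vector of convex quadratic costs. The problem of interest is the following.

**Problem 1**

$$\begin{aligned}\textit{minimize:}&\quad h(x,\Theta)=c(\Theta)^Tx\\ \textit{with respect to:}&\quad x,\Theta\\ \textit{subject to:}&\quad x\in\mathcal X\end{aligned}$$

*Alternating minimization* (AM) treats in turn the linear program in $x$ and the quadratic problem in $\Theta$. The hybrid algorithm of Szymanski and Lemmon [1] takes two IP steps for the former and one damped step for the latter. Their main result has three parts: convergence of the iterates, local optimality of the limit, and a cost bound [1, Theorems 11, 12 and 15]. An earlier version is [2]. The later journal treatment [3] was not available for comparison, so all remarks below concern [1].

The analysis in [1] rests on its Lemma 3, which bounds the norm of a scaled projection by the duality gap. That bound fails when two models fit a sample equally well. Section 5 shows that Theorems 11 and 12 of [1] fail too, so neither can be proved as printed. Their conclusions are proved here after two repairs, each addressing one counterexample. The analysis also covers every run of the unrepaired algorithm that stays near the central path, and it determines exactly when such a run converges to a local minimum.

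Ties are a known obstacle for the related $k$-means algorithm. Selim and Ismail [4] proved its finite convergence to a partial optimum in the sense of Wendell and Hurter [5]. Cuong, Yao and Yen [6], building on work of Ordin and Bagirov, characterized local minima in terms of ties. Li, Metel and Takeda [7] showed that $k$-means can miss local optimality, and restored it by reassigning tied samples. The optimality criterion and tie-breaking rule below adapt these ideas to fractional assignments. For an entropy penalty with a fixed weight, convergence of the entire sequence is proved in [8]. Here the penalty is logarithmic and its weight tends to zero.

The simplification comes from one observation: *the support of a fixed point determines its model parameters*. A descent inequality then leaves only finitely many possible limit points for $\Theta$, which forces convergence (Lemma 3 below). This replaces the matrix perturbation bounds, step size conditions and recursions in Lemmas 7, 8 and 10 and Theorems 6, 9 and 13 of [1]. Lemmas 2 and 4 below are needed only to handle ties in the limit and to obtain a rate.

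Section 2 fixes notation, and Section 3 states the algorithm. Section 4 contains the proofs. The counterexamples are in Section 5, and Section 6 summarizes the results.

## 2 Problem Statement

The data are samples $(y_j,z_j)\in\mathbb R\times\mathbb R^R$ with probabilities $p(j)$, for $j=1,\dots,N$. Model $m$ has parameters $\theta_m=(\phi_m,\omega_m)\in\mathbb R^{2R}$, and $\Theta=(\theta_1,\dots,\theta_M)$. Vectors in $\mathbb R^n$ are indexed by pairs $i=(m,j)$. The costs are

$$c_{mj}(\Theta)=p(j)\left[\sigma_e^{-2}(y_j-\phi_m^Tz_j)^2+\sigma_a^{-2}\|z_j-\omega_m\|^2\right].$$

The variable $x_{mj}=Q(m|j)$ is the probability of assigning sample $j$ to model $m$. Thus $\mathcal X=\{x\ge0:Ax=e\}$, where $(Ax)_j=\sum_mx_{mj}$ and $e$ denotes a vector of ones. Products such as $xs$ and $q^2$ are componentwise, and vector norms are Euclidean.

Define the reduced costs and the optimal assignment cost by

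$$r_{mj}(\Theta)=c_{mj}(\Theta)-\min_lc_{lj}(\Theta),\qquad f(\Theta)=\min_{x\in\mathcal X}h(x,\Theta)\ge0.$$

Then $h(x,\Theta)=f(\Theta)+r(\Theta)^Tx$ on $\mathcal X$. In particular, whether $x$ minimizes $h(\cdot,\Theta)$ depends only on the support of $x$.

A pair $(x,\Theta)$ is a *fixed point* if $x$ minimizes $h(\cdot,\Theta)$ over $\mathcal X$ and $\Theta$ minimizes $h(x,\cdot)$.

## 3 AM Training

### 3.1 Linear interior point step

Fix $\alpha>0$ and $\Theta$. A *slack* is a vector $s=\alpha c(\Theta)-A^T\pi$ with $\pi\in\mathbb R^N$. Equivalently, $s_{mj}=\alpha r_{mj}(\Theta)+t_j$ for some real numbers $t_j$.

Let $X=\operatorname{diag}(x)$, and let $P_{AX}$ be the orthogonal projection onto the null space of $AX$. This matrix is block diagonal. Writing $x_{\cdot j}=(x_{1j},\dots,x_{Mj})^T$, its block for sample $j$ is

$$I-x_{\cdot j}x_{\cdot j}^T/\|x_{\cdot j}\|^2,\qquad\text{where }\|x_{\cdot j}\|^2\ge1/M.\tag{1}$$

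The *scaling steepest descent* (SSD) step [9] is

$$x^+=x(e-q),\qquad q=P_{AX}(xs-e).\tag{2}$$

As $s$ ranges over the slacks, $xs-e$ ranges over a translate of the row space of $AX$. Hence $q$ is the same for every slack, and $q=xs-e$ for one of them. Nearness to the central path is measured by

$$\delta(x,\alpha,\Theta)=\|q\|=\min_s\|xs-e\|.$$

A nearly central point can also be computed directly. The function $Z_j(t)=\sum_m(\alpha r_{mj}+t)^{-1}$ satisfies $Z_j(1)\ge1\ge Z_j(M)$, and $|Z_j'|\le M$ on $[1,M]$. So $O(\log n)$ bisections find $t_j\in[1,M]$ with $1\le Z_j(t_j)\le1+1/(2\sqrt n)$. To *recenter* is to set

$$x_{mj}=\frac1{Z_j(t_j)\,(\alpha r_{mj}+t_j)}.$$

This point is positive and feasible. It has $\delta\le1/2$, because $x_{mj}s_{mj}=1/Z_j(t_j)$.

### 3.2 Quadratic problem solver

The Hessian of $h(x,\cdot)$ is $2H(x)$, where $H(x)$ is block diagonal with blocks

$$\sigma_e^{-2}\sum_jp(j)x_{mj}z_jz_j^T\quad\text{and}\quad\sigma_a^{-2}\sum_jp(j)x_{mj}I\qquad(m=1,\dots,M).$$

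Wherever $H(x)\succ0$, the minimizer $T(x)$ of $h(x,\cdot)$ is unique and continuous in $x$, and

$$h(x,\Theta)=h(x,T(x))+(\Theta-T(x))^TH(x)(\Theta-T(x)).\tag{3}$$

### 3.3 Hybrid IP AM algorithm

A *tilt* of $x\in\mathcal X$ is obtained by halving one entry $x_{mj}$ and rescaling $x_{\cdot j}$ to sum to one. The algorithm has two versions, which are analyzed together. In the *plain* version, the only *candidate* for $x$ is $x$ itself. In the *tie-breaking* version, the candidates are $x$ and its $n$ tilts. Every candidate $\hat x$ satisfies

$$x/2\le\hat x\le2x.\tag{4}$$

**Algorithm 1 (Safeguarded AM Training)**

Choose a positive $x^0\in\mathcal X$, any $\Theta^0$, numbers $\alpha_0,\kappa>0$, and $\nu\in(0,0.1]$. Put

$$\rho=1+\nu/\sqrt n,\qquad\alpha_k=\rho^k\alpha_0,\qquad\Delta_k=(n+\sqrt n/2)/\alpha_k.$$

For $k=1,2,\dots$, until $\Delta_k<2^{-L}$:

1. *Q-update.* Using the parameters $(\alpha_k,\Theta^{k-1})$, start at $x^{k-1}$ and recenter if $\delta>2/3$. Take two SSD steps to obtain $x^k$.
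2. *Θ-update.* Let $\hat x^k$ maximize $\|\nabla_\Theta h(\cdot,\Theta^{k-1})\|$ among the candidates for $x^k$. With $T^k=T(\hat x^k)$, set
$$\Theta^k=(1-\gamma_k)\Theta^{k-1}+\gamma_kT^k,\qquad\gamma_k=\min\left\{1,\frac{\kappa}{\|c(T^k)-c(\Theta^{k-1})\|}\right\},$$
where $\gamma_k=1$ if the denominator vanishes.

The algorithm analyzed in [1] is the plain version without recentering, with $\kappa=(0.5-0.7^4)/(2n)$. It is meant to maintain $\delta(x^k,\alpha_k,\Theta^k)\le1/2$. On a run that does so, the safeguard never acts. Indeed, multiplying a slack by $\rho$ gives

$$\|\rho xs-e\|\le\rho\|xs-e\|+\nu,\tag{5}$$

and $\rho/2+\nu\le0.65<2/3$.

## 4 Theoretical Analysis

The only hypothesis is that, for some $\lambda>0$,

$$H(x^k)\succeq2\lambda I\qquad\text{for all }k\ge1.\tag{H}$$

This is the hypothesis of [1], restricted to the iterates. There the inverses of the two types of blocks of $H$ are bounded, through constants $\mu_{max}$ and $\beta_{max}$, at all points near the central path. Both constants must be finite for the range of $\nu$ in [1, Theorem 11] to be nonempty.

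As in [1], convergence refers to the sequence obtained by ignoring the stopping test. Constants in Section 4.1 may depend on the run, but not on $k$.

### 4.1 Convergence properties

#### 4.1.1 The Q-update

The first lemma is the standard quadratic convergence argument of Roos and Vial [10].

**Lemma 1** *Each $x^k$ is positive and feasible, and there is a slack $s^k$ for $(\alpha_k,\Theta^{k-1})$ such that*

$$\|x^ks^k-e\|\le1/5,\qquad0<s_i^k-\alpha_kr_i(\Theta^{k-1})\le2M\quad\text{for all }i.\tag{6}$$

**Proof:** An SSD step with $\|q\|<1$ preserves positivity, and it preserves $Ax=e$ because $AXq=0$. For the slack with $xs=e+q$,

$$x^+s-e=-q^2.\tag{7}$$

So the new value of $\delta$ is at most the square of the old one. Let $s^k$ be this slack in the second step. Then $\|x^ks^k-e\|\le(2/3)^4<1/5$.

For $i=(m,j)$, the difference in (6) equals $\min_ls^k_{lj}$. It is positive because $x^ks^k>0$, and it is at most $6M/5$ because some $x^k_{lj}\ge1/M$. □

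The second lemma compares two nearly central pairs, using the orthogonality relation familiar from IP theory.

**Lemma 2** *Let $x,s,x',s'$ be positive vectors with $(x-x')^T(s-s')=0$. If $\|xs-e\|$ and $\|x's'-e\|$ are at most $\eta\le1/5$, then $\|xs'-e\|\le2\eta$.*

**Proof:** Write $a=xs'$, $xs=w+d$ and $x's'=w-d$. The parallelogram law gives $\|w-e\|^2+\|d\|^2\le\eta^2$. The terms

$$\frac{(a_i-w_i)^2-d_i^2}{a_i}=(x_i-x_i')(s_i'-s_i)$$

sum to zero. In a negative term, $a_i$ lies between $x_is_i$ and $x_i's_i'$, so $a_i\ge4/5$. The positive terms therefore total at most $\frac54\|d\|^2\le\frac1{20}$.

A term with $a_i\ge3/2$ would be at least $(a_i-6/5)^2/a_i>1/20$, so every $a_i<3/2$. It follows that $\|a-w\|^2-\|d\|^2\le\frac32\cdot\frac54\|d\|^2\le2\|d\|^2$. By the Cauchy–Schwarz inequality,

$$\|a-e\|\le\|w-e\|+\sqrt3\,\|d\|\le2\eta.\qquad\square$$

#### 4.1.2 The Θ-update

The next lemma is the core of the proof. Its last step is a classical argument of Ostrowski [11].

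**Lemma 3** *The sequence $\Theta^k$ converges to some $\Theta^*$. Moreover, $\gamma_k=1$ for all large $k$, and $f(\Theta^k)\ge f(\Theta^*)-O(\Delta_k)$.*

**Proof:** By (H) and (4), every $\hat x^k$ lies in the compact set $\mathcal K=\{x\in\mathcal X:H(x)\succeq\lambda I\}$. So the $T^k$ are bounded, and by convexity so are the $\Theta^k$. Hence $\gamma_k\ge\gamma$ for some $\gamma>0$.

By (4) and (6), $r(\Theta^{k-1})^T\hat x^k\le2(s^k)^Tx^k/\alpha_k\le3\Delta_k$. The Θ-update multiplies the last term of (3) by $(1-\gamma_k)^2\le1-\gamma$. Therefore

$$f(\Theta^k)\le h(\hat x^k,\Theta^k)\le f(\Theta^{k-1})+3\Delta_k-\gamma\lambda\|T^k-\Theta^{k-1}\|^2.\tag{8}$$

Since $f\ge0$ and $\sum_k\Delta_k<\infty$, it follows that $T^k-\Theta^{k-1}\to0$. Thus $\gamma_k=1$ eventually, $\Theta^k-\Theta^{k-1}\to0$, and every limit point of $(\hat x^k,\Theta^k)$ is a fixed point $(x,\Theta)$ with $x\in\mathcal K$.

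Let $(x,\Theta)$ and $(x',\Theta')$ be two such fixed points, with $x$ and $x'$ having the same support. Then both assignments are optimal for both parameter vectors, so

$$h(x,\Theta)=h(x',\Theta)\ge h(x',\Theta')=h(x,\Theta').$$

Since $\Theta$ is the only minimizer of $h(x,\cdot)$, this gives $\Theta'=\Theta$.

There are finitely many supports, so $\Theta^k$ has finitely many limit points. It eventually stays within small, separated balls around them, and its steps become too short to pass between the balls. Hence it converges. Summing (8) over the indices after $k$ proves the last claim. □

Define the optimal indices, the optimal face and the gradient map at $\Theta^*$ by

$$S=\{i:r_i(\Theta^*)=0\},\qquad F=\{x\in\mathcal X:x_i=0\text{ for }i\notin S\},\qquad Gx=\nabla_\Theta h(x,\Theta^*).$$

The map $G$ is linear, and

$$h(x,\Theta^*+v)=f(\Theta^*)+v^TGx+v^TH(x)v\qquad(x\in F).\tag{9}$$

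By (6), $x_i^k=O(\Delta_k)$ for $i\notin S$. Moving this mass onto $S$ within each sample, and using (4), shows that

$$\operatorname{dist}(x^k,F)=O(\Delta_k),\qquad\operatorname{dist}(\hat x^k,F)=O(\Delta_k).\tag{10}$$

Also $\nabla_\Theta h(\hat x^k,\Theta^{k-1})=2H(\hat x^k)(\Theta^{k-1}-T^k)\to0$. Since $\hat x^k$ has the largest gradient among the candidates, and tilting is continuous,

$$G\hat x=0\quad\text{for every candidate }\hat x\text{ for a limit point of }x^k.\tag{11}$$

**Lemma 4** $\|\Theta^k-\Theta^*\|=O(\Delta_k)$.

**Proof:** Put $v^k=\Theta^k-\Theta^*$. If the claim fails, there is a subsequence along which

$$\Delta_k/\|v^k\|\to0,\qquad v^k/\|v^k\|\to u,\qquad H(\hat x^k)\to\bar H\succeq\lambda I.$$

For $x\in F$, Lemma 3 gives $h(x,\Theta^k)\ge f(\Theta^*)-O(\Delta_k)$. Substituting (9) and dividing by $\|v^k\|$ yields $u^TGx\ge0$ in the limit. So $u^Tw\ge0$ for every $w$ in the closed cone generated by $GF$.

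For large $k$, $\Theta^k=T(\hat x^k)$, which means $G\hat x^k=-2H(\hat x^k)v^k$. Dividing by $\|v^k\|$ and using (10) puts $-2\bar Hu$ in that cone. Then $u^T\bar Hu\le0$, a contradiction. □

#### 4.1.3 Hybrid IP convergence

If no sample is tied at $\Theta^*$, then $F$ is a single vertex and the next theorem is immediate from (10) and (11). The proof below allows ties.

**Theorem 5** *Under (H), both versions of Algorithm 1 converge to a fixed point $(x^*,\Theta^*)$. The support of $x^*$ is $S$, and recentering occurs only finitely often.*

**Proof:** By Lemma 4, $\alpha_kr_i(\Theta^{k-1})$ is bounded for $i\in S$. By (6), the subvectors $x_S^k$ and $s_S^k$ are therefore bounded above and bounded away from zero. Put

$$\eta=\limsup_k\|(x^ks^k-e)_S\|\le1/5.$$

Let $(x,s)$ and $(x',s')$ be limit points of $(x_S^k,s_S^k)$, and regard $x,x'$ as points of $F$. By (11), $Gx=Gx'=0$. Hence (9) and Lemma 4 give

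$$(x-x')^Ts^k=\alpha_k\left[h(x,\Theta^{k-1})-h(x',\Theta^{k-1})\right]=O(\alpha_k\Delta_k^2)\to0.$$

Thus $(x-x')^T(s-s')=0$, and Lemma 2 gives

$$\|xs'-e\|\le2\eta\qquad\text{in }\mathbb R^S.\tag{12}$$

*Recentering stops.* Applied to limits of consecutive iterates, (12) gives

$$\|(x^{k-1}s^k-e)_S\|\le2\eta+o(1).\tag{13}$$

For $i\notin S$, (6) gives $s_i^k/s_i^{k-1}\to\rho$. By (5), the remaining entries of $x^{k-1}s^k-e$ thus have norm at most $\rho/5+\nu+o(1)$, which is eventually below $2/5$. So $\delta(x^{k-1},\alpha_k,\Theta^{k-1})\le2\sqrt2/5+o(1)$, which is eventually below $2/3$.

*The residual on $S$ vanishes.* For large $k$, both SSD steps start at points bounded by $2x^{k-1}$. By (1) and (10), the entries of $P_{AX}$ linking $S$ to its complement tend to zero. The residuals $xs-e$ just considered are bounded, so (2) gives $\|q_S\|\le\|(xs-e)_S\|+o(1)$ in each step. Starting from (13) and applying (7) twice yields $\eta\le(2\eta)^4$. Since $\eta\le1/5$, this forces $\eta=0$.

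Now (12) gives $xs'=e=x's'$, so $x=x'$. Hence $x^k$ converges to a point $x^*\in F$ with support $S$. By (11), $Gx^*=0$, so $(x^*,\Theta^*)$ is a fixed point. □

**Theorem 6** *Under (H), the limit $(x^*,\Theta^*)$ is a local minimum of Problem 1 if and only if*

$$\nabla c_i(\Theta^*)=0\quad\text{whenever }0<x_i^*<1.\tag{14}$$

*This condition always holds in the tie-breaking version. Whenever it holds, $(x^k,\Theta^k)$ is within $O(\Delta_k)$ of a local minimum.*

**Proof:** Assume (14). Since $x^*$ has support $S$, any $x\in F$ differs from $x^*$ only in entries with $0<x_i^*<1$. So $Gx=Gx^*=0$, and (9) gives $h(x,\Theta)\ge f(\Theta^*)$ for all $x\in F$ and all $\Theta$.

For $\Theta$ near $\Theta^*$, the reduced costs outside $S$ remain positive, so the minimum of $h(\cdot,\Theta)$ over $\mathcal X$ is attained on $F$. Every point of $F\times\{\Theta^*\}$ is therefore a local minimum. The distance bound follows from (10) and Lemma 4.

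For the other claims, let $0<x_{mj}^*<1$, and let $\hat x\in F$ be the tilt of $x^*$ at $(m,j)$. The $\theta_m$-block of $G\hat x=G(\hat x-x^*)$ is

$$(\hat x_{mj}-x_{mj}^*)\,\nabla_{\theta_m}c_{mj}(\Theta^*),$$

and its scalar factor is nonzero. So (14) follows once $G\hat x=0$.

In the tie-breaking version, this is (11). In either version, suppose that $(x^*,\Theta^*)$ is a local minimum. For small $\varepsilon>0$, the point $(x^*+\varepsilon(\hat x-x^*),\Theta^*)$ has the same cost, so it is also a local minimum. Its gradient in $\Theta$, which is $\varepsilon G\hat x$, must vanish. □

### 4.2 Complexity

As in [1], cost means the number of arithmetic operations before the stopping test is met, and $\nu$ is treated as a constant. The results above permit $\nu=0.1$ on every problem.

**Theorem 7** *Let $\Delta_0\le2^L$, with $L\ge1$. Both versions of Algorithm 1 stop after $O(\sqrt nL)$ iterations, at a total cost of*

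$$O\!\left(\sqrt nL\,(n\log n+nMR+nR^2+MR^3)\right).$$

*In particular, the cost is $\max(O(n^{3.5}L),O(n^{1.5}R^2L),O(\sqrt nMR^3L))$.*

**Proof:** Since $\Delta_k=\rho^{-k}\Delta_0$, the test is met once $k>2L/\log_2\rho=O(\sqrt nL)$.

An SSD step costs $O(n)$ by (1), and recentering costs $O(n\log n)$. Evaluating $c$ and its gradients costs $O(nR)$. A tilt changes $M$ entries, so comparing the candidates costs $O(nMR)$. Forming and solving the equations for $T^k$ costs $O(nR^2+MR^3)$. The last assertion follows from $nMR\le n^3+nR^2$. □

## 5 Examples

Both examples concern the unrepaired algorithm of [1], with any fixed $\nu\in(0,0.1]$. Take

$$M=N=2,\quad R=1,\quad z_1=z_2=1,\quad y_1=-y_2=1,\quad p(j)=\tfrac12,\quad\sigma_e=\sigma_a=1.$$

Let $\alpha_0=5$, so that $\Delta_0=1$. The algorithm preserves the family

$$\omega_1=\omega_2=1,\quad\phi_1=-\phi_2=t,\quad x_{11}=x_{22}=\frac{1+u}2,\quad x_{12}=x_{21}=\frac{1-u}2.$$

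On this family, $h=1+t^2-2ut$ and $H(x)=I/2$, and $T(x)$ is given by $t=u$. By (1) and (2), an SSD step sends $u$ to

$$\psi_b(u)=\frac{2u^3+b(1-u^2)^2}{1+u^2},\qquad b=\frac{\alpha t}2.$$

Start at $u_0=0$ and $t_0=\tau\in[0,0.1]$. The initial value of $\delta$ is $5\tau\le1/2$. For $t\ge0$, any point with $\delta\le1/2$ has $x_{11},x_{22}\ge1/4$, and hence $H\succeq I/8$. The upper limit on $\nu$ in [1, (56)] is therefore bounded away from zero uniformly in $\tau$. So the hypotheses of [1] hold for all these starting points once $\nu$ is small.

**Example 1 (the limit need not be a local minimum).** Let $\tau=0$. Every iterate has $u=t=0$ and cost $1$. Along the feasible line $u=t$, the cost is $1-t^2$. This contradicts [1, Theorem 12]. Also $\|P_{AX}X\|=1/2$ throughout while $\Delta_k\to0$, which contradicts [1, Lemma 3].

**Example 2 (the iterates may diverge).** Let $\tau>0$. Then $u_k\ge0$ and $t_k>0$ for all $k$. For $b\ge0$, the formula for $\psi_b$ shows that:

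- (a) $\psi_b(u)\ge0.45\,b$ for $0\le u\le1/2$;
- (b) $\psi_b(u)\ge1/5$ for $u\ge1/2$;
- (c) $\psi_b(u)\ge u\cdot2u^2/(1+u^2)$, so once $u>1$ the iterates increase to infinity.

While $u$ and $t$ lie in $[0,1]$, the entries of $c$ lie in $[0,2]$, so $\gamma_k\ge\gamma:=\kappa/4$. As long as $u_k<1/5$, (a) and (b) give $u_k\ge\frac98t_{k-1}$, and hence $t_k\ge(1+\gamma/8)t_{k-1}$. This cannot continue forever, because $t_k<1/5$ during that time. So there is a first index $K$ with $u_K\ge1/5$.

Each $u_k$ is continuous in $\tau$ and vanishes at $\tau=0$, so $K\to\infty$ as $\tau\to0$. Choose $\tau$ so small that $0.045\,\gamma\,\alpha_{K+1}>1$. Keeping this $K$ fixed, decrease $\tau$ until $u_K=1/5$, using the intermediate value theorem.

By (c), no earlier $u_k$ exceeds $1$, so $t_K\ge\gamma/5$. By (a), the next SSD step gives $u\ge0.045\,\gamma\,\alpha_{K+1}>1$. The iterates leave $\mathcal X$, and by (c) they diverge. This contradicts [1, Theorems 5 and 11].

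## 6 Summary

The main theorem of [1] is false for the algorithm as printed. With recentering and tie-breaking, all three of its conclusions hold under its own rank hypothesis: the iterates converge, the limit is a local minimum, and the stated iteration and cost bounds are met. The initial point need not be central, and $\nu$ need not depend on the data.

As in [1], the iteration bound counts the steps needed to make the duality gap small. Theorem 6 adds that the distance to a local minimum is at most $C\Delta_k$, so it falls below $2^{-L}$ after $O(\sqrt n(L+\log C))$ iterations. The constant $C\ge1$ depends on the run, and no bound on it in terms of $n$ is claimed.
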